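# THE INCOMPARABILITY OF RESAMPLING DESIGNS AND THE PRICE OF BALANCE

Claude

*Autonomous unpublished manuscript*

ABSTRACT. A resampling design fits a model on several learning sets of size $g$, taken from $n$ observations, and averages the losses on the remaining observations. We ask whether one design can be better than another with the same number of fits, whatever the learning procedure and the distribution. The answer is no: two such designs either always have the same variance, or each beats the other for some deterministic binary classifier. We deduce this from a description of all variance functions that can occur.

In particular, the classical principle that a more balanced design is never worse fails. We determine by how much. For all $2\le g\le n-2$, the largest factor by which better balance can increase the variance is of exact order $g(n-g)$. The upper bound rests on an inequality which shows that a non-negative function on a Johnson graph cannot be close to a non-constant eigenfunction. We illustrate the results on a Balanced Incomplete Block Design and on the estimation of an intercept.

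2020 *Mathematics Subject Classification.* 62G09, 62K05, 05E30.

*Key words and phrases.* Cross-validation, incomplete U-statistic, block design, Johnson graph.

## 1. Introduction

The subject of this paper is the comparison of resampling designs of equal computational cost. Fuchs and Krautenbacher [5, 6] express the variance of a design as a linear combination of combinatorial quantities $B_0,\dots,B_g$. The quantity $B_j$ is small when the learning sets cover the $j$-subsets of the sample evenly.

For an incomplete U-statistic with a symmetric kernel, the corresponding coefficients are non-negative; see Lee [7, Section 4.3]. Lowering all the $B_j$ can then never increase the variance. This is the basis of the optimality theory of equireplicate and balanced designs, for which Miglioli and Awan [8] give recent constructions. The kernel of a resampling procedure is not symmetric, because one of its arguments is a test observation, and [5] observes that its coefficients can be negative. That paper leaves open whether the variance can be minimized uniformly, and whether a non-equireplicate design can beat all equireplicate ones.

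Other work supports balance. Zhang and Qian [11] reduce the variance with designs related to Latin hypercubes. O'Connell and Speiser [9] expand the variance of a general design into Hoeffding components and show that equal replication is optimal at first order. Wu [10] shows that a design of minimal variance need not minimize the probability of ranking two classifiers wrongly, which concerns a different criterion.

Here we ask what remains of the classical order itself. *Is any design uniformly better than any other? And if balance can do harm, how much harm can it do?* These questions do not seem to have been considered.

Theorem 1 characterizes the functions on designs that are variances. Theorem 2 shows that the covariance of two distinct hold-out errors can follow any prescribed pattern in the overlap of their learning sets, even for the misclassification loss. Hence no design dominates another of the same size, and every ranking of designs can be reversed (Corollary 1). This also settles the two questions of [5].

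Our main result is Theorem 4. The largest possible ratio between the variance of a design and that of a less balanced design of the same size lies between two absolute multiples of $g(n-g)$. No stability or asymptotic assumption is made. The upper bound uses Theorem 3, an inequality on the Johnson graph.

Section 2 fixes the notation, and Section 3 describes the attainable variances. Section 4 proves the inequality on the Johnson graph, Section 5 determines the price of balance, and Section 6 contains three illustrations.

## 2. The set-up

2.1. **Kernels and designs.** Let $Z_1,\dots,Z_n$ be independent with distribution $P$. We write
$$p=n-g,\qquad m=\min(g,p),\qquad M=\max(g,p),\qquad N=\binom ng .$$
We assume $m\ge2$ throughout. For $m=1$, all designs of a given size are isomorphic.

A *kernel* is a distribution $P$ together with a square-integrable function $\Gamma$ of $g+1$ observations that is symmetric in the first $g$. Its value on a learning set $S$ and a test index $a\notin S$ is $\Gamma(S;a)$. Typically, this is the loss at $Z_a$ of the model fitted on $S$, or the difference of two such losses.

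Every bounded kernel is a squared-error loss, up to an additive constant. Indeed, take the $Z_i$ as predictors, let the response be zero, and predict $(\Gamma+\sup|\Gamma|)^{1/2}$. Likewise, a kernel with values in $\{0,1\}$ is the misclassification loss of a deterministic binary classifier. We call it a *classification kernel*.

A *design* $\mathscr S$ is a collection of $K\ge1$ distinct $g$-subsets of $\{1,\dots,n\}$. All designs are test-complete in the sense of [5], so the estimator and its variance are
$$\widehat\Theta(\mathscr S)=\frac1{Kp}\sum_{S\in\mathscr S}\sum_{a\notin S}\Gamma(S;a),\qquad V(\mathscr S)=\mathbb V(\widehat\Theta(\mathscr S)).$$

**Definition 1.** Let $f_c$ be the number of ordered pairs $(S,S')\in\mathscr S^2$ with $|S\cap S'|=c$. For a $j$-set $A$, let $n_j(A)$ be the number of learning sets containing $A$. Put
$$B_j=\sum_{|A|=j}n_j(A)^2=\sum_c\binom cj f_c .$$
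The design is *equireplicate* if $n_1$ is constant.

Thus $B_0=K^2$ and $B_g=f_g=K$, and $n_g$ is the indicator of $\mathscr S$. Expanding the variance gives, as in [5, Theorem 1],
$$(Kp)^2V(\mathscr S)=\sum_c f_c\,\xi_c , \tag{1}$$
where $\xi_c$ is the covariance between the summed test losses of two learning sets with overlap $c$.

2.2. **The Johnson graph.** We treat designs spectrally, in the tradition of Delsarte [3]. A function *on level $j$* is a real function on the $j$-subsets. Inner products refer to counting measure. We write $A+a$ and $A-a$ for adding and removing an element, and define mutually adjoint operators
$$(Dh)(T)=\sum_{a\notin T}h(T+a),\qquad (Uh)(A)=\sum_{a\in A}h(A-a).$$

Two $j$-sets are *adjacent*, written $\sim$, if they share $j-1$ elements. Let $J$ be the adjacency matrix, $J_2$ the matrix of the relation "distance two", and $\Delta=j(n-j)-J$ the Laplacian. Put $\theta_k=k(n+1-k)$. Direct counting gives, on level $j$,
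$$UD=J+j=\theta_j-\Delta,\qquad DU=J+n-j,\qquad J^2=j(n-j)+(n-2)J+4J_2. \tag{2}$$

The eigenvalues of $\Delta$ on level $j$ are $0=\theta_0<n=\theta_1<\dots<\theta_{\min(j,n-j)}$ [2, Theorem 9.1.2]. The null space consists of the constants, and $A\mapsto \mathbb 1_{a\in A}-j/n$ has eigenvalue $n$. Since $\Delta$ is the sum of $1-\pi$ over all transpositions $\pi$, it commutes with $D$.

For a design, $Dn_j=(g-j+1)n_{j-1}$. Hence each $n_j$ involves only the eigenvalues $\theta_0,\dots,\theta_m$. Moreover, with $B_{-1}=0$,
$$\langle n_j,Un_{j-1}\rangle=(g-j+1)B_{j-1},\qquad \|Un_j\|^2=(n-2j)B_j+(g-j+1)^2B_{j-1}. \tag{3}$$

## 3. The attainable variances and their consequences

3.1. **Possible variance functions.** Let $\mathscr Q$ be the set of real polynomials of degree at most two that are non-negative on $[0,\infty)$. If $at^2+bt+c\in\mathscr Q$, then $a,c\ge0$ and $b\ge-2\sqrt{ac}$. Therefore, every member of $\mathscr Q$ is the square of an affine function plus a non-negative multiple of $t$.

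The following proof starts from the Hoeffding expansion used by O'Connell and Speiser [9]. What we need in addition is its spectral form and the converse.

**Theorem 1.** *A function $V$ on designs is the variance function of a kernel if and only if there are $q_1,\dots,q_g\in\mathscr Q$ and $\kappa\ge0$ such that, for all designs,*
$$(Kp)^2V(\mathscr S)=\sum_{j=1}^g\langle n_j,q_j(\Delta)n_j\rangle+\kappa\|Un_g\|^2. \tag{4}$$
*The kernel can always be chosen bounded.*

*Proof.* The Hoeffding decomposition of the kernel has the form
$$\Gamma(S;a)=\mathbb E\Gamma+\sum_{\emptyset\ne A\subset S}\chi(A)+\sum_{T\subset S}\phi(T;a).$$
Each term is a function of the indicated observations and integrates to zero in each of them. These functions are symmetric in $A$ and in $T$, respectively, and their form depends only on $|A|$ and $|T|$.

Let $\bar\phi(A)$ be the average of $\phi(A-a;a)$ over $a\in A$, and put $\tilde\phi(A,a)=\phi(A-a;a)-\bar\phi(A)$. Fix a $j$-set $A$. In $Kp\,\widehat\Theta$, the term $\chi(A)$ occurs $p\,n_j(A)$ times, and $\phi(A-a;a)$ occurs $n_{j-1}(A-a)-n_j(A)$ times. The component of $Kp\,\widehat\Theta$ belonging to $A$ is therefore
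$$n_j(A)\big(p\chi(A)-j\bar\phi(A)\big)+(Un_{j-1})(A)\,\bar\phi(A)+\sum_{a\in A}n_{j-1}(A-a)\,\tilde\phi(A,a). \tag{5}$$
The first term is absent for $j=g+1$, and the last one vanishes for $j=1$. Components belonging to different sets are orthogonal.

The variables $\tilde\phi(A,a)$ sum to zero over $a\in A$. By exchangeability, they are orthogonal to all symmetric functions of the observations in $A$. For $j\ge2$, if their variance is $(j-1)\rho_j$, their mutual covariances are $-\rho_j$. The last term of (5) thus has variance
$$\rho_j\sum_{\{a,b\}\subset A}\big(n_{j-1}(A-a)-n_{j-1}(A-b)\big)^2 .$$
Summation over $A$ counts each edge on level $j-1$ once and gives $\rho_j\langle n_{j-1},\Delta n_{j-1}\rangle$.

For $j\le g$, we have $Un_{j-1}=(\theta_j-\Delta)n_j/(g-j+1)$. So the first two terms of (5) contribute $\langle n_j,q(\Delta)n_j\rangle$, where
$$q(t)=\mathbb E\Big(p\chi(A)-j\bar\phi(A)+\frac{\theta_j-t}{g-j+1}\,\bar\phi(A)\Big)^2 .$$
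For $j=g+1$, they contribute $\mathbb E(\bar\phi(A)^2)\,\|Un_g\|^2$. This proves (4).

Conversely, let $Z_i=(\varepsilon_i,\eta_i)$ consist of two independent fair signs, and write $\varepsilon_A=\prod_{i\in A}\varepsilon_i$. For $|A|=j$, prescribe
$$\bar\phi(A)=y_j\varepsilon_A,\qquad \chi(A)=\frac{x_j+jy_j}{p}\,\varepsilon_A,\qquad \tilde\phi(A,a)=z_j\varepsilon_A\Big(\eta_a-\frac1j\sum_{b\in A}\eta_b\Big),$$
where $\chi$ is only needed for $j\le g$. These are the Hoeffding components of a bounded kernel. The constants $x_j,y_j$ produce an arbitrary square of an affine function in $q_j$, and $z_{j+1}$ produces an arbitrary non-negative multiple of $t$. Finally, $\kappa=y_{g+1}^2$. □

**Example 1.** For independent fair signs $\varepsilon_i$ and $\beta\in\mathbb R$, let
$$\Gamma_\beta(S;a)=\sum_{b\in S}\varepsilon_{S-b+a}-\frac\beta p\,\varepsilon_S .$$
Then $Kp\,\widehat\Theta=\sum_{|A|=g}((J-\beta)n_g)(A)\,\varepsilon_A$. By (2),
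$$(Kp)^2V(\mathscr S)=\|(J-\beta)n_g\|^2=K(\beta^2+gp)+(n-2-2\beta)f_{g-1}+4f_{g-2}. \tag{6}$$

3.2. **Passing to the misclassification loss.** A deterministic classifier can imitate random rounding, by the standard construction of pairwise independent variables from linear forms.

**Lemma 1.** *Let $|\Gamma|\le1$. There is a classification kernel whose variance function is*
$$\frac14V(\mathscr S)+\frac{1-\mathbb E\Gamma^2}{4Kp}.$$

*Proof.* Give each observation a further independent coordinate $\omega_i$, uniform on $[0,1)$. Let $\omega(S,a)$ be the fractional part of $2\omega_a+\sum_{i\in S}\omega_i$. The integer coefficient vectors of two different pairs $(S,a)$ are different and have the same positive sum, so they are linearly independent. Hence the $\omega(S,a)$ are uniform and pairwise independent.

Take the indicator of $\omega(S,a)<(1+\Gamma(S;a))/2$ as the new kernel. Given the original observations, its evaluations are uncorrelated, with means $(1+\Gamma)/2$ and variances $(1-\Gamma^2)/4$. The law of total variance gives the claim. □

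3.3. **Incomparability of designs.**

**Theorem 2.** *Let $\psi_0,\dots,\psi_{g-1}$ be arbitrary real numbers. There are a classification kernel and constants $\delta>0$ and $b$ such that, for all designs,*
$$(Kp)^2V(\mathscr S)=bK+\delta\sum_{c=0}^{g-1}\psi_cf_c .$$

*Proof.* Define $\alpha_0,\dots,\alpha_{g-1}$ by the triangular system $\sum_j\binom cj\alpha_j=\psi_c$, $0\le c<g$. In the construction for Theorem 1, take all $y_j=1$ and all $z_j=0$. With $n_{g+1}=0$, formula (5) gives
$$(Kp)^2V(\mathscr S)=\sum_{j=1}^{g+1}\|x_jn_j+Un_{j-1}\|^2 .$$
Expand this by (3) and put $x_0=0$. For $0\le j<g$, the coefficient of $B_j$ is
$$x_j^2+2(g-j)x_{j+1}+(n-2j)+(g-j)^2 .$$
Since $g-j\neq0$, we can choose $x_1,\dots,x_g$ successively so that these coefficients are $\alpha_0,\dots,\alpha_{g-1}$. The coefficient of $f_c$ is then $\psi_c$ for $c<g$, and what remains is a multiple of $f_g=K$. Rescaling the kernel and applying Lemma 1 only changes $\delta$ and $b$. □

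**Corollary 1.**

(1) *Two designs of the same size either have equal variances for all kernels, or each has strictly smaller variance than the other for some classification kernel.*

(2) *For every kernel, there is a classification kernel that ranks the designs of each size in exactly the opposite order.*

(3) *For $2\le K\le N-2$, no design of size $K$ has minimal variance for all classification kernels.*

(4) *There is a classification kernel for which every equireplicate design is strictly worse than every non-equireplicate design of the same size.*

*Proof.* (1) If all the $f_c$ agree, use formula (1). Otherwise they differ at some $c<g$. Take $\psi_c=\pm1$ there and zero elsewhere.

(2) Take $\psi_c=-\xi_c$ for all overlaps $c<g$ that can occur.

(3) By part (1), it suffices to show that $f_{g-1}$ is not the same for all designs of size $K$. Since $m\ge2$, there are distinct $g$-sets $S,S',S''$ with $S''\sim S$ and $S''\not\sim S'$. If $f_{g-1}$ were constant, the function $R\mapsto\mathbb 1_{R\sim S}-\mathbb 1_{R\sim S'}$ would sum to zero over any $K-1$ of the $N-2$ sets other than $S,S'$. As $1\le K-1\le N-3$, it would be constant on those sets, and thus zero. This fails at $S''$.

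(4) For $\psi_c=-c$, the sum in Theorem 2 equals $gK-B_1$. By the Cauchy–Schwarz inequality, $B_1\ge K^2g^2/n$, with equality exactly for equireplicate designs. □

The variance differences in Corollary 1 may be tiny. The next two sections determine how large they can be.

## 4. Non-negative functions on the Johnson graph

By Theorem 1, a design has exceptionally small variance for some kernel if one of its functions $n_j$ is nearly an eigenfunction of $\Delta$. We show that the non-negativity of $n_j$ limits this effect.

Fix $1\le j\le n-1$ and a function $h\ge0$ on level $j$ with $\|h\|=1$. Write
$$v=j(n-j),\qquad \lambda=\langle h,\Delta h\rangle,\qquad \mu=v-\lambda=\langle h,Jh\rangle\ge0,$$
$$r=(\Delta-\lambda)h=(\mu-J)h,\qquad \sigma=\|r\|.$$
In this section, $x,y,z,w$ denote vertices, that is, $j$-sets. In Sections 4.1 and 4.2, we assume $h>0$.

4.1. **A decomposition into edges, triangles and squares.** For $x\sim y$, put $s_{xy}=(h_x-h_y)/(h_x+h_y)$. Define
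$$G_x=\sum_{y\sim x}h_ys_{xy},\qquad W_x=\sum_{y\sim x}h_ys_{xy}^2,\qquad T_x=\sum_{y\sim x}(h_x+h_y)s_{xy}^2 .$$
Then
$$\langle h,G\rangle=0,\qquad 0\le W\le T=\Delta h-2G. \tag{7}$$
We compare $\Lambda=\langle r,G\rangle=-\langle Jh,G\rangle$ with $\|G\|^2$ and with $Q=\langle W,T\rangle$. All three are sums over the walks $y\sim x\sim z$:
$$\Lambda=-\sum h_yh_zs_{xy},\qquad \|G\|^2=\sum h_yh_zs_{xy}s_{xz},\qquad Q=\sum h_y(h_x+h_z)s_{xy}^2s_{xz}^2 .$$

A walk with $y=z$ belongs to an edge, and a walk with $y\sim z$ belongs to a triangle. Otherwise, $y$ and $z$ arise from $x$ by two disjoint exchanges. The walk then lies in a unique induced square, whose fourth vertex results from performing both exchanges. We group the three sums accordingly. Such a grouping is familiar from discrete Bochner formulas; see Erbar, Maas and Tetali [4], who use it to bound the curvature of this graph.

*Edges.* If $h$ takes the values $a,b$ on an edge, its contribution to $\Lambda$ is $(a-b)^2$. Its contribution to $\|G\|^2$ is $(a^2+b^2)(a-b)^2/(a+b)^2$, which is no larger.

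*Triangles.* A triangle $\{x,y,z\}$ contributes
$$\Lambda_\triangle=h_z(h_x+h_y)s_{xy}^2+h_y(h_x+h_z)s_{xz}^2+h_x(h_y+h_z)s_{yz}^2 \tag{8}$$
to $\Lambda$. This is also the sum of $h_yh_z(s_{xy}^2+s_{xz}^2)/2$ over its six walks. So its contribution to $\|G\|^2$ is at most $\Lambda_\triangle$.

*Squares.* Let $h$ take the values $a,b,d,c$ in cyclic order, and put
$$s_1=\frac{a-b}{a+b},\quad s_1'=\frac{c-d}{c+d},\quad s_2=\frac{a-c}{a+c},\quad s_2'=\frac{b-d}{b+d},$$
$$e=ad-bc,\qquad \pi_1=(a+b)(c+d),\qquad \pi_2=(a+c)(b+d).$$
Then $\delta_i:=s_i-s_i'=2e/\pi_i$. Let $\nu=\min(|s_1|,|s_1'|)\min(|s_2|,|s_2'|)$. Summing over the eight walks gives the contributions
$$\begin{aligned}
\Lambda_\square&=e(\delta_1+\delta_2)=2e^2(\pi_1^{-1}+\pi_2^{-1}),\\
(\|G\|^2)_\square&=(ad+bc)\,\delta_1\delta_2-e\,(s_1+s_1')(s_2+s_2'),\\
Q_\square&\ge2\nu^2(\pi_1+\pi_2).
\end{aligned}\tag{9}$$

In particular, all contributions to $\Lambda$ and to $Q$ are non-negative.

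4.2. **Two estimates for $\Lambda$.**

**Lemma 2.** $\Lambda\le(12+4\sqrt{\lambda/n})\,\sigma^2$.

*Proof.* Consider a square. Since $\pi_i\ge ad+bc$, we have $(ad+bc)|\delta_i|\le2|e|$. Hence $(ad+bc)\delta_1\delta_2\le\Lambda_\square$. Next, $|s_i+s_i'|$ is bounded both by $2$ and by $2\min(|s_i|,|s_i'|)+|\delta_i|$, so that
$$|(s_1+s_1')(s_2+s_2')|\le4\nu+2|\delta_1|+2|\delta_2| .$$
Finally, (9) gives $\Lambda_\square Q_\square\ge16e^2\nu^2$. Together, these bounds show that $(\|G\|^2)_\square\le3\Lambda_\square+\sqrt{\Lambda_\square Q_\square}$. Adding edges, triangles and squares, and using the Cauchy–Schwarz inequality, we obtain
$$\|G\|^2\le3\Lambda+\sqrt{\Lambda Q}. \tag{10}$$

To bound $Q$, give each edge $\{x,y\}$ the weight $h_xh_ys_{xy}^2$. The total weight is $\langle W,h\rangle/2$. In a triangle with $h_x\ge h_y\ge h_z$, we have $s_{xy}^2\le s_{xz}^2$. By (8), its three weights add up to at most
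$$h_xh_y(2s_{xz}^2+s_{yz}^2)\le2\Lambda_\triangle .$$
Every edge lies in $n-2$ triangles. Its weight is also at most its own contribution to $\Lambda$. Therefore, $n$ times the total weight is at most $2\Lambda$, which means $\langle W,h\rangle\le4\Lambda/n$.

By (7), we have $\|W\|^2\le Q$ and
$$Q=\langle W,\lambda h+r-2G\rangle\le4\lambda\Lambda/n+\sqrt Q\,(\sigma+2\|G\|).$$
It follows that
$$\sqrt Q\le2\sqrt{\lambda\Lambda/n}+\sigma+2\|G\|. \tag{11}$$

We may assume $\Lambda>\sigma^2$. Put $\gamma=\|G\|/\sqrt\Lambda$. Then (10) and (11) give
$$\gamma^2\le4+2\sqrt{\lambda/n}+2\gamma\le6+2\sqrt{\lambda/n}+\gamma^2/2,$$
so $\gamma^2\le12+4\sqrt{\lambda/n}$. On the other hand, $\Lambda=\langle r,G\rangle\le\sigma\gamma\sqrt\Lambda$, so $\Lambda\le\gamma^2\sigma^2$. □

**Lemma 3.** $\mu\lambda\le48n\Lambda+2\sigma\sqrt{v\lambda}$.

*Proof.* Fix $x$. For $z\sim x$, write $\Phi_z=(h_x+h_z)s_{xz}^2$. Let $X_x$ be the sum of $h_y\Phi_z$ over the ordered pairs $(y,z)$ of neighbors of $x$ that are equal or adjacent. The sum $\sum_xX_x$ contains each edge contribution to $\Lambda$ once and each triangle contribution twice. Thus $\sum_xX_x\le2\Lambda$.

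For any neighbors $y,z,w$ of $x$,
$$h_xh_ys_{xz}^2\le6\,(h_y\Phi_w+h_w\Phi_y+h_w\Phi_z). \tag{12}$$
Indeed, one of three cases occurs.

- If $h_w\le h_x/2$, then $\Phi_w\ge h_x/6$, and the first term suffices.
- If $h_w>h_x/2$ and $h_y>3h_x$, then $\Phi_y\ge h_y/3$, and the second term suffices.
- If $h_w>h_x/2$ and $h_y\le3h_x$, then $h_y\le6h_w$, and the third term suffices.

Arrange the neighbors of $x$ in a $j\times(n-j)$ array, according to the element removed and the element added. Two of them are adjacent exactly when they share a row or a column. We sum $h_xh_ys_{xz}^2$ over all pairs $(y,z)$. If $y,z$ are equal or adjacent, the term is at most $h_y\Phi_z$. Otherwise, we apply (12) with $w$ in the row of $y$ and the column of $z$.

Each summand of $X_x$ then receives a total coefficient of at most $1+12(j-1)$ or $1+6(n-j-1)$. Both numbers are below $12n$. With $Y_x=\sum_{z\sim x}s_{xz}^2$, we get $(Jh)_x\,h_xY_x\le12nX_x$, and hence
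$$\langle Jh,hY\rangle\le24n\Lambda .$$

Now $\langle h,hY\rangle$ is the sum of $(h_x^2+h_y^2)s_{xy}^2$ over all edges, so it lies between $\lambda/2$ and $\lambda$. Since $Y\le v$, it follows that $\|hY\|^2\le v\lambda$. Inserting $Jh=\mu h-r$ gives $\mu\lambda/2-\sigma\sqrt{v\lambda}\le24n\Lambda$. □

4.3. **The distance from eigenfunctions.**

**Theorem 3.** *Let $n\ge4$ and $1\le j\le n-1$. Let $h\ge0$ be a function on level $j$ with $\|h\|=1$ and $\lambda=\langle h,\Delta h\rangle\ge n/4$. Then*
$$\|Dh\|^2\le14000\,\|(\Delta-\lambda)h\|^2 .$$

*Proof.* By (2), $\|Dh\|^2=\mu+j$. Suppose first that $\mu\le n-2$. Since $\langle h,J_2h\rangle\ge0$, (2) gives
$$\sigma^2\ge v+(n-2)\mu-\mu^2\ge n-1,$$
and so $\mu+j\le2\sigma^2$.

Now let $\mu>n-2$. For positive $h$, Lemmas 2 and 3 give
$$\mu\lambda\le48n\big(12+4\sqrt{\lambda/n}\big)\sigma^2+2\sigma\sqrt{v\lambda}.$$
By continuity, this also holds for $h\ge0$. Since $\lambda\ge n/4$, the bracket is at most $56\lambda/n$. Moreover, $v/\lambda=1+\mu/\lambda\le3\mu/2$, because $\lambda\ge1$ and $\mu\ge2$. Dividing by $\lambda$, we find
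$$\mu\le2688\sigma^2+2\sigma\sqrt{3\mu/2}\le2691\sigma^2+\mu/2 .$$
Thus $\mu+j\le5\mu/2\le13455\,\sigma^2$. □

*Remark* 1. The constant function shows that a lower bound on $\lambda$ is needed. The inequality is optimal up to its constant. For $2\le j\le n/2$, the normalized indicator of the sets containing a fixed element has $\lambda=n-j$, $\sigma^2=j(n-j)$ and $\|Dh\|^2=(j-1)(n-j)+j$.

## 5. The price of balance

5.1. **The least balanced design.**

**Definition 2.** A design $\mathscr S$ is *at least as balanced as* $\mathscr S'$ if both have the same size and $B_j(\mathscr S)\le B_j(\mathscr S')$ for all $j$. The *price of balance* $\Pi(n,g)$ is the smallest constant such that
$$V(\mathscr S)\le\Pi(n,g)\,V(\mathscr S')$$
for all such pairs and all kernels.

In the classical theory of symmetric kernels, the analogous constant is one. Here, it is not evident that it is finite.

Let the *star* $\mathscr S^*$ consist of all learning sets that contain the first observation if $g\le p$, and of all those that omit it if $g>p$. Its size is $Nm/n$. The following fact is closely related to the degree inequality of Bey [1].

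**Lemma 4.** *Every design of size $Nm/n$ is at least as balanced as the star.*

*Proof.* For a design of this size, $n_g=m/n+u$, where $u$ is orthogonal to the constants and $\|u\|$ does not depend on the design. For the star, $u$ has eigenvalue $\theta_1$.

Let $1\le j<g$. We have $n_j=D^{g-j}n_g/(g-j)!$, and different eigenspaces have orthogonal images under $D^{g-j}$. By (2), this operator multiplies squared norms in the eigenspace of $\theta_k$, $k\le m$, by
$$\prod_{i=j+1}^g(\theta_i-\theta_k).$$
The product is zero for $k>j$. For $k\le j$, its factors are positive and decrease in $k$. So among $k\ge1$, it is largest at $k=1$. □

5.2. **The order of the price.**

**Theorem 4.** *For all $2\le g\le n-2$,*
$$\frac{g(n-g)}{36}\le\Pi(n,g)\le10^5\,g(n-g).$$

*Proof.* *Lower bound.* Put $K=Nm/n$, and let $\mathscr S$ minimize $B_{g-1}=gK+f_{g-1}$ among the designs of size $K$. The average of $f_{g-1}$ over all these designs is $gpK(K-1)/(N-1)$. Hence $f_{g-1}(\mathscr S)\le gpK^2/N$.

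Write $n_g=m/n+u$ as before. The two parts have squared norms $Km/n$ and $KM/n$, and
$$\langle u,\Delta u\rangle=gpK-f_{g-1}\ge gp\,\|u\|^2 .$$
Since $gp\ge n$, this implies $\|(\Delta-n)u\|\ge(gp-n)\|u\|$. For the star, in contrast, $(\Delta-n)u=0$.

Take the kernel $\Gamma_\beta$ of Example 1 with $\beta=gp-n$, so that $J-\beta=n-\Delta$. By (6) and Lemma 4,
$$\Pi(n,g)\ge\frac{V(\mathscr S)}{V(\mathscr S^*)}\ge1+\frac Mm\Big(\frac{gp}n-1\Big)^2 .$$
If $gp\ge3n/2$, the right-hand side is at least $gpM^2/(9n^2)\ge gp/36$. Otherwise $m=2$ and $n\le7$, so that $gp/36<1$.

*Upper bound.* Let $\mathscr S$ be at least as balanced as $\mathscr S'$, and mark the quantities of $\mathscr S'$ by a prime. All terms of (4) are non-negative, so we may compare them separately. The last term is no larger for $\mathscr S$, since $\|Un_g\|^2=(n-2g)K+B_{g-1}$.

Fix $1\le j\le g$, and put $h=n_j/\|n_j'\|$ and $h'=n_j'/\|n_j'\|$. These functions have the same constant component, and
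$$\|h\|\le\|h'\|=1,\qquad \|Dh\|\le\|Dh'\|. \tag{13}$$
Their other components have eigenvalues in $[n,L]$, where $L=\theta_m=gp+m\le\min(mn,3gp/2)$.

By the description of $\mathscr Q$, it suffices to compare
$$F=\langle h,q(\Delta)h\rangle\quad\text{and}\quad F'=\langle h',q(\Delta)h'\rangle$$
for $q(t)=1$, $q(t)=t$ and $q(t)=(t-t_0)^2$.

In the first two cases, and in the third when $t_0\le n/2$, the maximum of $q$ on $[n,L]$ is at most $4m^2$ times its minimum. The constant components contribute equally to $F$ and $F'$. By (13), the non-constant part of $h$ has no larger norm than that of $h'$. Hence $F\le4m^2F'$.

There remains $q(t)=(t-t_0)^2$ with $t_0>n/2$. Put $\lambda=\langle h',\Delta h'\rangle\in[0,L]$ and $\sigma=\|(\Delta-\lambda)h'\|$. Then
$$F'=\sigma^2+(\lambda-t_0)^2,\qquad F\le2\|(\Delta-\lambda)h\|^2+2(\lambda-t_0)^2 .$$
If $\lambda<n/4$, then $F'\ge n^2/16$, and $F\le2L^2+2F'\le(32m^2+2)F'$.

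If $\lambda\ge n/4$, we apply Theorem 3 to $h'$. By (2), $\Delta-\lambda=\|Dh'\|^2-UD$, and $UD$ is positive semidefinite. On the eigenspaces occurring in $h$, it follows that
$$(\Delta-\lambda)^2\le L\,|\Delta-\lambda|\le L\,(UD+\|Dh'\|^2).$$
By (13) and Theorem 3,
$$\|(\Delta-\lambda)h\|^2\le2L\|Dh'\|^2\le28000\,L\sigma^2 .$$
Therefore $F\le56000\,LF'\le84000\,gp\,F'$. Since $m^2\le gp$, we have $F\le10^5gp\,F'$ in all cases. □

*Remark* 2. The lower bound applies to every design of size $Nm/n$ that minimizes $B_{g-1}$. In particular, it applies to any design of that size that is optimal in the classical sense of minimizing all the $B_j$. We have not optimized the constants, and we do not determine the price for each individual $K$.

## 6. Three illustrations

6.1. **Fewer than $n$ fits.** The star is very large unless $m$ is small, but substantial losses occur for small designs too. Let $\mathscr C$ consist of all $g$-subsets of a fixed $(g+1)$-set if $g>p$, and of all $g$-sets containing a fixed $(g-1)$-set otherwise. Its $M+1$ learning sets are pairwise adjacent, so every design of that size is at least as balanced.

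Take $\Gamma_\beta$ with $\beta=M$. By (6), $p^2V(\mathscr C)=2M(m-1)/(M+1)$. Every design $\mathscr S$ with $f_{g-1}=0$ has $p^2V(\mathscr S)\ge Mn/K$. Consequently,
$$\frac{V(\mathscr S)}{V(\mathscr C)}\ge\frac n{2(m-1)}\cdot\frac{M+1}K .$$

Now fix $g\ge3$ and let $n$ grow. Designs with $K=M+1$ and $f_{g-1}=0$ exist for large $n$, since adjacent sets never have the same index sum modulo $n$. As $\beta=p$, the kernel does not depend on $n$. Lemma 1, applied to $\Gamma_\beta/(g+1)$, gives a single classifier and a single distribution for which every such design satisfies
$$\frac{V(\mathscr S)}{V(\mathscr C)}\ge\frac{n+g^2+g}{g^2+3g-2}.$$
For fixed $g\ge3$, the order $n$ in Theorem 4 is thus attained by the misclassification loss with fewer than $n$ fits.

6.2. **A Balanced Incomplete Block Design.** The best incomplete design in the numerical study of [5, Section 6.3] has $n=13$, $g=10$ and $K=26$. Each observation lies in 20 learning sets and each pair in 15. So each observation lies in six test sets and each pair in exactly one. This gives $f_9=0$ and $f_8=390$. By (6),
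$$p^2V(\mathrm{BIBD})=\frac{\beta^2+90}{26},\qquad p^2V(\mathscr C)=\frac{(\beta-10)^2+40}{11}.$$
At $\beta=12$, these values are $9$ and $4$. For this kernel, the block design with 26 fits has more than twice the variance of a design with 11 fits that never learns from two of the observations.

6.3. **Estimation of an intercept.** The kernels above were constructed to be extreme, but the phenomenon also occurs in the intercept model of [5, Section 4]. There, $\Gamma(S;a)=(e_a-\bar e_S)^2$, where $\bar e_S$ is the mean of the errors in the learning set. We take the errors to be independent and standard normal.

Let $n=6$ and $g=2$. The summed test loss of $S=\{b,c\}$ is
$$\sum_{i=1}^6e_i^2+2e_be_c-(e_b+e_c)\sum_{a\notin S}e_a .$$
The products $e_ae_b$, $a<b$, are orthonormal and uncorrelated with $\sum e_i^2$, whose variance is 12. Hence $16K^2V=12K^2+\|(J-2)n_2\|^2$. Using (6), $f_0=K^2-K-f_1$ and $B_1=2K+f_1$, we obtain
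$$V(\mathscr S)=1+\frac1K-\frac{B_1}{4K^2}.$$
Thus the equireplicate designs are the worst of their size. With six fits, they have variance $1$. The star needs only five fits and has variance $9/10$, the same as the leave-$p$-out estimator with all fifteen.

## References

[1] C. Bey. An upper bound on the sum of squares of degrees in a hypergraph. *Discrete Math.*, 269:259–263, 2003.

[2] A. E. Brouwer, A. M. Cohen, and A. Neumaier. *Distance-Regular Graphs*. Springer, Berlin, 1989.

[3] P. Delsarte. An algebraic approach to the association schemes of coding theory. *Philips Res. Rep. Suppl.*, 10, 1973.

[4] M. Erbar, J. Maas, and P. Tetali. Discrete Ricci curvature bounds for Bernoulli–Laplace and random transposition models. *Ann. Fac. Sci. Toulouse Math.*, 24(4):781–800, 2015.

[5] M. Fuchs and N. Krautenbacher. A variance decomposition and a Central Limit Theorem for empirical losses associated with resampling designs. Technical Report 173, Department of Statistics, University of Munich, 2014.

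[6] M. Fuchs and N. Krautenbacher. Minimization and estimation of the variance of prediction errors for cross-validation designs. *J. Stat. Theory Pract.*, 10(2):420–443, 2016.

[7] A. J. Lee. *U-Statistics: Theory and Practice*. Marcel Dekker, New York, 1990.

[8] C. Miglioli and J. Awan. Incomplete U-statistics of equireplicate designs: Berry–Esseen bound and efficient construction. arXiv:2510.20755, 2025.

[9] N. S. O'Connell and J. L. Speiser. A theory of cross-validation variance. arXiv:2611.14463, 2026.

[10] D. Wu. When does lower variance mean fewer ranking reversals in grouped cross-validation? arXiv:2612.47677, 2026.

[11] Q. Zhang and P. Z. G. Qian. Designs for crossvalidating approximation models. *Biometrika*, 100(4):997–1004, 2013.
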